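# Constructive Proof that Logistic Perceptrons with One Hidden Layer Meet the Weight-Count Bounds up to Width-Independent Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

One sigmoidal hidden unit, helped by a direct connection to the output, approximates any cubic in one variable to arbitrary accuracy. We ask whether every further unit adds three more degrees. For the logistic activation it does, apart from a total loss of at most four: $N_h\ge4$ units approximate all polynomials of degree $3N_h-4$, but not all of degree $3N_h+1$. With $N$ fully connected inputs, the degree reached is within $9N+19$ of the limit set by the number of weights. The same construction shows that a fully connected logistic network with one hidden layer of at least four units, one output and $N_w$ weights stores $N_w-N-5$ patterns exactly, for almost all inputs and all real targets. Extensions to certain sparse networks and to several outputs are given. None of the losses grows with the number of hidden units. The weights are unrestricted real numbers.

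## I. Introduction

This paper concerns the polynomial degree and the pattern storage of a multi-layer perceptron (MLP) with $N$ inputs and one layer of $N_h$ logistic units. Gopalakrishnan, Jiang, Chen and Manry [1] showed that a single sigmoid can replace the activation $ax^2+bx^3$, and used this to store as many patterns as a cubic has coefficients. From an obstruction for fourth powers, they concluded that the MLP loses efficiency at higher degrees. Their design gives every sigmoid its own cubic. We ask what degree the sigmoids reach when they cooperate.

The usual difference quotient construction uses $P+1$ units for a polynomial of degree $P$ in one variable [2]. For odd polynomials, $(P+1)/2$ tanh units suffice [3]. For pattern storage, the elementary bound is about one pattern per unit [4]. Baum [5] obtained $N$ patterns per threshold unit, with binary targets. For real targets and arbitrary inputs, Sontag [6] obtained about two patterns per sigmoid, while a count of weights allows three when $N=1$. For real targets and generic inputs, Madden and Thrampoulidis [7] proved that $NN_h/2$ patterns can be stored when $N_h$ is even, for a wide class of activations.

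The factor $1/2$ in [7] comes from giving each unit a twin that cancels its leading term, as in [8]. In our construction only one unit needs a twin. Every other leading term is cancelled by higher terms in the exponential series of earlier units. The bound then becomes $(N+2)N_h-4$ for logistic networks with direct connections.

Section II gives upper bounds and states the theorems. Section III maps sums of exponentials to the MLP, and Section IV converts them to polynomials. Section V treats pattern storage, and Section VI gives examples.

## II. Bounds on Degree and Pattern Storage

Each of the $M$ outputs of the network has the form

$$F(\mathbf x)=a_0+\mathbf a\cdot\mathbf x+\sum_{k=1}^{N_h}b_k\,\sigma(\mathbf w_k\cdot\mathbf x+\theta_k),\qquad \sigma(u)=\frac{e^u}{1+e^u}.\tag{1}$$

The hidden units are shared by the outputs, and $M=1$ unless stated otherwise. All results also hold for tanh, since $\tanh u=2\sigma(2u)-1$.

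In a *sparse* network, specified entries of $\mathbf a$ and the $\mathbf w_k$ are absent. In a *fully connected* network all are present, including the direct connections $\mathbf a$. The number of weights and thresholds is denoted by $N_w$. With full connectivity,

$$N_w=(N+M+1)N_h+M(N+1).$$

A network *realizes* $f$ if $f$ is a limit of functions (1), uniformly on bounded sets. Let $P^*$ be the largest $P$ such that the network realizes every polynomial of degree at most $P$. These are the Gabor polynomials of [1]. They form a space $\Pi_P$ of dimension $L_P=\binom{N+P}{N}$.

The *pattern storage* $N_p$ is the largest $n$ such that, for almost every choice of $n$ input vectors, every choice of real targets can be reproduced without error.

**Lemma 1.** $N_p\le N_w/M$.

*Proof.* A smooth image of $\mathbb R^{N_w}$ in $\mathbb R^{Mn}$ has measure zero when $Mn>N_w$. ∎

To handle limits we use Wilkie's theorem that the real field with exponentiation is o-minimal [9]. Sets definable in an o-minimal structure have the following properties [10, Chapters 3 and 4].

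- The members of a definable family have a bounded number of connected components.
- A definable map does not increase dimension.
- A nonempty definable set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$.

**Lemma 2.** If $P\ge2$ and a network realizes all of $\Pi_P$, then $L_P<N_w$.

*Proof.* Consider the functions $F-p$, with $F$ as in (1) and $p\in\Pi_P$. They are analytic and form a definable family. Hence there is a $K$ such that, on any line, each of them either vanishes identically or has fewer than $K$ zeros. Treating one coordinate at a time, we see that $F-p$ is identically zero if it vanishes on the grid $X=\{1,\dots,K\}^N$.

Let $Y\subset\mathbb R^X$ be the set of restrictions of network functions to $X$, so that $\dim Y\le N_w$. Restriction to $X$ is injective on $\Pi_P$ and maps it into $\overline Y$. Each $F$ is an affine function plus a bounded one, so the non-affine polynomials are mapped outside $Y$. Therefore $L_P\le\dim(\overline Y\setminus Y)<N_w$. ∎

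The following theorems show that both bounds are attained up to terms independent of $N_h$.

**Theorem 1.** For a fully connected network with one input, one output and $N_h\ge4$,

$$3N_h-4\le P^*\le3N_h.$$

**Theorem 2.** For a fully connected network with $N\ge2$ inputs and one output, let $Q$ be the largest integer with $L_Q<N_w$. Then

$$Q-9N-19\le P^*\le Q.$$

**Theorem 3.** Consider a network, possibly sparse, with one output and $N_h\ge4$, in which some input feeds every hidden unit. Let $r$ be the smallest number of inputs feeding a hidden unit. Then

$$N_w-r-5\le N_p\le N_w.$$

With full connectivity the lower bound equals $(N+2)N_h-4$. When $N=1$, every set of $N_w-6$ distinct inputs can be stored with arbitrary targets.

**Theorem 4.** For a fully connected network with $M$ outputs and $N_h\ge4M$,

$$N_p\ \ge\ (N+M+1)\left\lfloor \frac{N_h}{M}\right\rfloor-M-3\ >\ \frac{N_w}{M}-2N-2M-5.$$

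## III. Mapping of Exponential Sums

For small $c>0$, a logistic unit of slope $s$ has the expansion

$$\frac Ac\,\sigma(su+\log c)=Ae^{su}-Ac\,e^{2su}+Ac^2e^{3su}-\cdots.\tag{2}$$

We let $|A|$ grow and cancel the first few terms against other units. The threshold is chosen so that the next term stays finite. This term supplies one coefficient beyond those obtained by perturbing the unit's net function. Its sign cannot be chosen freely, so the slopes must be arranged to give useful signs.

### A. Slopes and Signs

Fix $g\ge3$. Let $S$ consist of the $g$ smallest numbers of the form $2^i$ or $3\cdot2^i$ with $i\ge0$. The sequence begins

$$1,\ 2,\ 3,\ 4,\ 6,\ 8,\ 12,\ 16,\ 24,\ \dots$$

Put $\tau(2^i)=1$ and $\tau(3\cdot2^i)=-1$. For $s\in S$, let $\mu(s)$ be the least positive integer with $\mu(s)s\notin S$. Then $2\le\mu(s)\le5$. Define

$$v(s)=\mu(s)s,\qquad \kappa(s)=(-1)^{\mu(s)-1}\tau(s).$$

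These will be the exponent and sign of the finite term of unit $s$.

Multiplication by 2 or 4 preserves $\tau$, and $3s\in S$ only if $s$ is a power of two. Thus

$$\tau(ms)=(-1)^m\tau(s)\qquad\text{for }2\le m<\mu(s).\tag{3}$$

**Lemma 3.** After two elements of $S$ are set aside, the remaining exponents $v(s)$ are distinct. If they are listed as $v_1<\dots<v_{g-2}$, the sign belonging to $v_i$ is $(-1)^{i-1}$.

*Proof.* If $g=2k$, the largest element of $S$ is $2^k$. Set aside $2^{k-1}$ and $3\cdot2^{k-2}$. The others give:

| $s$ | $v(s)$ | $\kappa(s)$ |
|---|---|---|
| $2^i,\ 0\le i\le k-2$ | $5\cdot2^i$ | $+$ |
| $3\cdot2^i,\ 0\le i\le k-3$ | $9\cdot2^i$ | $-$ |
| $2^k$ | $2^{k+1}$ | $-$ |

If $g=2k+1$, the largest element is $3\cdot2^{k-1}$. Set aside $2^{k-1}$ and $2^k$. The others give:

| $s$ | $v(s)$ | $\kappa(s)$ |
|---|---|---|
| $2^i,\ 0\le i\le k-2$ | $5\cdot2^i$ | $+$ |
| $3\cdot2^i,\ 0\le i\le k-2$ | $9\cdot2^i$ | $-$ |
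| $3\cdot2^{k-1}$ | $3\cdot2^k$ | $+$ |

The first two rows of each table interlace, because $5\cdot2^i<9\cdot2^i<5\cdot2^{i+1}$. The last row has the largest exponent and continues the alternation. ∎

Write $V=\{v_1,\dots,v_{g-2}\}$. By definition, $V$ is disjoint from $S$.

### B. Calculation of the Weights

Let $C$ be the convex cone of functions

$$\sum_{s\in S}\ell_s(\mathbf x)\,e^{sx_1}+\sum_{i=1}^{g-2}(-1)^{i-1}\gamma_i\,e^{v_ix_1},\qquad \ell_s\text{ affine},\quad\gamma_i\ge0.\tag{4}$$

Exact storage will require some continuity. A compact set $\mathcal K$ in a finite-dimensional function space is *realized continuously* if, on any bounded set of inputs, any prescribed accuracy is achieved by weights depending continuously on $f\in\mathcal K$.

**Lemma 4.** Every compact subset of $C$ is realized continuously by $g+1$ hidden units, without direct connections or an output threshold. One auxiliary unit uses only $x_1$. The others are indexed by $S$, and unit $s$ uses $x_1$ and the inputs occurring in $\ell_s$. In addition, a continuously chosen multiple of the activation of unit $s$ approximates $e^{sx_1}$ to the prescribed accuracy.

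*Proof.* Fix a small $\eta>0$. Put $\Gamma_s=\eta$ for the two elements set aside in Lemma 3. For the other elements put $\Gamma_s=\gamma_i+\eta$, where $v(s)=v_i$.

Let $t$ be large. Calculate positive numbers $B_n$ and $c_n$, in increasing order of $n\in S$, from

$$B_1=t,\qquad B_n=\sum_{\substack{s\in S,\ ms=n\\2\le m<\mu(s)}}B_sc_s^{\,m-1}\quad(n>1),\qquad c_n=\left(\frac{\Gamma_n}{B_n}\right)^{1/(\mu(n)-1)}.\tag{5}$$

The sum is never empty. It contains $(s,m)=(n/2,2)$ when $n$ is even, and $(1,3)$ when $n=3$.

Each summand equals $\Gamma_sc_s^{\,m-\mu(s)}$, in which the exponent is negative. By induction, $B_n\to\infty$ and $c_n\to0$ as $t\to\infty$. These limits and those below are uniform over the compact family and over bounded sets of inputs.

Put $A_s=\tau(s)B_s$ and take the network

$$F_t(\mathbf x)=-t^3\sigma(x_1-2\log t)+\sum_{s\in S}\frac{A_s}{c_s}\,\sigma\!\left(sx_1+\frac{\ell_s(\mathbf x)}{A_s}+\log c_s\right).\tag{6}$$

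Its weights depend continuously on the coefficients in (4). The auxiliary unit contributes $-te^{x_1}+o(1)$. The activation of unit $s$, divided by $c_s$, tends to $e^{sx_1}$, which proves the last assertion.

Write $z=e^{sx_1}$ and $\psi(z)=z/(1+c_sz)$. The contribution of unit $s$ is $A_s\psi(ze^{\ell_s/A_s})$. By the mean value theorem,

$$A_s\bigl[\psi(ze^{\ell_s/A_s})-\psi(z)\bigr]=\ell_s\,\frac{\zeta}{(1+c_s\zeta)^2}=\ell_sz+o(1),$$

where $\zeta$ lies between $z$ and $ze^{\ell_s/A_s}$. The geometric series and (5) give

$$A_s\psi(z)=\sum_{m=1}^{\mu(s)-1}A_s(-c_s)^{m-1}z^m+\kappa(s)\Gamma_sz^{\mu(s)}+O(c_s).$$

Add the sums over $m$ for all $s\in S$. Every exponent $ms$ that occurs lies in $S$. The coefficient of $e^{x_1}$ is $t$, which the auxiliary unit cancels. For $n>1$, equations (3) and (5) show that the coefficient of $e^{nx_1}$ is

$$A_n+\sum_{\substack{s\in S,\ ms=n\\2\le m<\mu(s)}}(-1)^{m-1}\tau(s)B_sc_s^{\,m-1}=A_n-\tau(n)B_n=0.$$

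Consequently

$$F_t\longrightarrow\sum_{s\in S}\ell_se^{sx_1}+\sum_{s\in S}\kappa(s)\Gamma_se^{v(s)x_1}.$$

By Lemma 3, this limit differs from (4) by $O(\eta)$. Choose $\eta$ first and then $t$. ∎

## IV. Mapping of Polynomials

### A. High Degree in One Input

Let $\Lambda$ be a list of $D$ real numbers, with repetitions allowed. Let $E(\Lambda)$ be spanned by the functions $u^ie^{\lambda u}$, where $i\ge0$ is less than the multiplicity of $\lambda$ in $\Lambda$. The following classical facts explain why alternating signs are wanted.

**Lemma 5.** The space $E(\Lambda)$ has a basis $\phi_0,\dots,\phi_{D-1}$ with $\phi_k(u)=u^k+O(u^D)$ at $u=0$. If $v$ occurs once in $\Lambda$, the coefficient of $e^{vu}$ in $\phi_{D-1}$ is nonzero. Its sign is $(-1)^\nu$, where $\nu$ is the number of entries of $\Lambda$ exceeding $v$.

*Proof.* The space consists of the solutions of $\prod_{\lambda\in\Lambda}(d/du-\lambda)f=0$. Each solution is determined by its first $D$ Taylor coefficients, which are arbitrary.

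The divided difference of $\lambda\mapsto e^{\lambda u}$ on $\Lambda$ lies in $E(\Lambda)$ and equals $u^{D-1}/(D-1)!+O(u^D)$. It is therefore $\phi_{D-1}/(D-1)!$. Its coefficient of $e^{vu}$ is $\prod_{\lambda\ne v}(v-\lambda)^{-1}$, with factors repeated according to multiplicity. ∎

Take a network as in Theorem 3, with $x_1$ feeding every hidden unit. Select a unit with $r$ inputs as the auxiliary unit. Put $g=N_h-1$ and label the other units by $S$.

Let $\Lambda$ contain each element of $S$ twice and each element of $V$ once. Include $0$ twice if $x_1$ is connected directly to the output, and once otherwise. The length of $\Lambda$ is then $D=3N_h-3$ or $D=3N_h-4$, respectively.

For $j\ge2$, let $\Lambda_j$ list the labels of the units fed by $x_j$, together with $0$ if $x_j$ is connected directly to the output. Let $d_j$ be its length. Define $G$ to be the space of polynomials

$$f(\mathbf x)=p(x_1)+\sum_{j=2}^Nx_j\,q_j(x_1),\qquad\deg p<D,\quad\deg q_j<d_j,\tag{7}$$

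where $q_j=0$ if $d_j=0$. Call $f$ *monic* if its coefficient of $x_1^{D-1}$ is 1.

There are $\sum d_j+r-1$ weights leaving $x_2,\dots,x_N$, and $D+4$ other weights and thresholds. Hence

$$\dim G=D+\sum_{j\ge2}d_j=N_w-r-4.\tag{8}$$

**Lemma 6.** The network realizes every member of $G$. Every compact set of monic members is realized continuously.

*Proof.* Let $\phi_k$ and $\phi_{jk}$ be the bases of Lemma 5 for $\Lambda$ and $\Lambda_j$. For a monic $f$ with coefficients $p_k$ and $q_{jk}$, put

$$f_\epsilon(\mathbf x)=\sum_kp_k\epsilon^{-k}\phi_k(x_1)+\sum_{j\ge2}x_j\sum_kq_{jk}\epsilon^{-k}\phi_{jk}(x_1).\tag{9}$$

Then $f_\epsilon(\epsilon x_1,x_2,\dots,x_N)=f(\mathbf x)+O(\epsilon)$.

As $\epsilon\to0^+$, the coefficient of $e^{v_ix_1}$ in $\epsilon^{D-1}f_\epsilon$ tends to the corresponding coefficient of $\phi_{D-1}$. These limits alternate in sign, since every element of $S$ occurs twice in $\Lambda$. Both limits just described are uniform on a compact set of monic $f$.

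Thus, for small $\epsilon$, there is a sign $\rho$ independent of $f$ such that $\rho f_\epsilon$ is a member of $C$ plus an affine function. Only the available connections are needed for these two parts. Fix $\epsilon$ and apply Lemma 4, supplying the affine part through the direct connections and output threshold. Then multiply the output by $\rho$, and multiply all weights leaving $x_1$ by $\epsilon$. This proves the second assertion.

The first follows because scalar multiples of monic members are dense in $G$. ∎

*Proof of Theorem 1.* Here $G=\Pi_{3N_h-4}$, so Lemma 6 gives the lower bound. Lemma 2 gives $P^*+1<3N_h+2$. ∎

### B. Arbitrary Gabor Polynomials

Let $N\ge2$, and let $H_n=\binom{N+n-1}{n}$ be the dimension of the space of forms of degree $n$. We use the following case of the Alexander–Hirschowitz theorem [11].

> For $n\ge5$ and generic $\mathbf w_1,\dots,\mathbf w_m$, the forms $z(\mathbf x)(\mathbf w_i\cdot\mathbf x)^{n-1}$, with $z$ linear and $1\le i\le m$, span a space of dimension $\min(Nm,H_n)$.

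Generic means outside the zero set of a nonzero polynomial, so the vectors may be taken real.

**Lemma 7.** For $N\ge2$ and $P\ge2$, a fully connected network with at most $L_P/(N+2)+9H_P$ hidden units realizes all of $\Pi_P$.

*Proof.* *Low degrees.* Put $P_0=\min(P,4)$. Choose $H_{P_0}$ linear forms whose $P_0$-th powers span the forms of that degree. Differentiation shows that their lower powers span the forms of each lower degree. By Theorem 1, four units for each linear form realize all of $\Pi_{P_0}$. This uses at most $4H_P$ units. We may now assume $P\ge5$.

*Sizes of the groups.* Give each degree $n\in[5,P]$ a load, initially zero. Call the degree *full* when its load is at least $H_n$. While some degree is not full, let $a$ be the least such degree and do the following.

1. Put $K=P-a+1$ and $k=\lceil K/3\rceil$.
2. Create a group of $k+3$ units, to be used in Lemma 4 with $g=k+2$.
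3. Add $N$ to the loads of degrees $a,\dots,a+k-1$, and add 1 to those of degrees $a+k,\dots,P$.

Successive values of $a$ do not decrease. At each step the loads are therefore nonincreasing on $[a,P]$, while $H_n$ is increasing. So no degree in $[a,P]$ is full before that step. It follows that at most $H_P$ groups are created, and that the final total load is at most $L_P+NP$.

A group contributes a load of $K+(N-1)k\ge(N+2)k-2$. Its size is thus at most its load divided by $N+2$, plus 4. Including the low degrees, the number of units is at most

$$\frac{L_P+NP}{N+2}+8H_P\le\frac{L_P}{N+2}+9H_P.$$

*Directions.* Number the groups $1,\dots,I$ in order of creation. Give group $i$ a generic linear form $u_i=\mathbf w_i\cdot\mathbf x$, and complete it to a basis $u_i,z_{i2},\dots,z_{iN}$ of the linear forms. Call

$$u_i^n\quad(a_i\le n\le P),\qquad z_{ij}u_i^{n-1}\quad(a_i\le n<a_i+k_i,\ 2\le j\le N)\tag{10}$$

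the *generators* of the group. Let $W_i$ be spanned by $\Pi_4$ and the generators of the first $i$ groups.

In a fixed degree $n$, the groups contributing load $N$ are covered by the Alexander–Hirschowitz theorem. Each remaining generic power $u_i^n$ adds one dimension until the space is filled, because $n$-th powers span all forms of degree $n$. These finitely many genericity conditions can be met together. Hence a full degree is completely spanned, and

$$W_{i-1}\supset\Pi_{a_i-1},\qquad W_I=\Pi_P.\tag{11}$$

*Approximating the generators.* Let $J$ send a function to its Taylor polynomial of degree $P$ at the origin. Let $C_i(\epsilon)$ be the cone (4) for group $i$, written in the coordinates $(\epsilon u_i,z_{i2},\dots,z_{iN})$. We claim that each generator (10), with either sign, is a limit as $\epsilon\to0^+$ of elements of $W_{i-1}+JC_i(\epsilon)$. By (11), terms of degree below $a_i$ may be ignored. Drop the index $i$ while proving the claim.

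For the first kind of generator, let $E$ be the space with exponents $S$ taken twice and $V$ once. Its dimension is $3g-2\ge K+1$. Differentiation is invertible on $E$, since all exponents are positive. Thus the Taylor coefficients of degrees $a,\dots,P$ of a member of $E$ can be prescribed freely.

Let $\chi\in E$ have as its $a$-th derivative the last basis function of Lemma 5. The Taylor coefficients of $\chi$ vanish in degrees $a,\dots,P$, and its coefficients at the exponents in $V$ are nonzero and alternate. Adding a large multiple of $\chi$ or $-\chi$ therefore moves any member of $E$ into the cone without changing the prescribed coefficients. After rescaling, this gives $\pm u^n$ exactly, for every $\epsilon>0$.

For the second kind, a Vandermonde system gives a combination $\omega(u)$ of the $g$ functions $e^{su}$, $s\in S$, whose Taylor coefficient is 0 in degrees $a-1,\dots,n-2$ and 1 in degree $n-1$. There are at most $k\le g$ conditions. Both functions $\pm\epsilon^{1-n}z_j\,\omega(\epsilon u)$ belong to the cone. Modulo $\Pi_{a-1}$, their Taylor polynomials tend to $\pm z_ju^{n-1}$. This proves the claim.

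*Scales.* We choose $\epsilon_I,\dots,\epsilon_1$ in this order so that

$$W_i+\sum_{m>i}JC_m(\epsilon_m)=\Pi_P\tag{12}$$

for every $i$. For $i=I$ this is (11). Suppose it holds for some $i\ge1$, and fix a basis of $\Pi_P$. By the claim, the convex cone

$$W_{i-1}+JC_i(\epsilon)+\sum_{m>i}JC_m(\epsilon_m)$$

contains vectors tending to each basis vector and to its negative. For small $\epsilon$, these vectors lie in no closed half-space through the origin. The cone is then all of $\Pi_P$, and we take this $\epsilon$ as $\epsilon_i$.

*Passage to the polynomial.* By Lemma 4 and the first step, the network realizes every member of the convex cone

$$\mathcal C=\Pi_4+\sum_iC_i(\epsilon_i).$$

Equation (12) with $i=0$ says that $J\mathcal C=\Pi_P$. Write a given $p\in\Pi_P$ as a sum of forms $p_n$ of degree $n$, and choose $f_n\in\mathcal C$ with $Jf_n=p_n$. For $\delta>0$, the function $\sum_n\delta^{-n}f_n$ belongs to $\mathcal C$. Scaling the inputs shows that the network realizes

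$$\sum_n\delta^{-n}f_n(\delta\mathbf x)=p(\mathbf x)+O(\delta).$$

Let $\delta\to0$. ∎

*Proof of Theorem 2.* Since $Q\ge1$, the upper bound follows from Lemma 2. Put $P=Q-9N-19$. If $P\le1$, the direct connections and output threshold suffice. Otherwise $H_P\ge N+1$, and

$$(N+2)N_h=N_w-N-1>L_P+(9N+19)H_P-N-1\ge L_P+9(N+2)H_P.$$

Lemma 7 now applies. ∎

## V. Exact Pattern Storage

### A. One Output

*Proof of Theorem 3.* The upper bound is Lemma 1. Let $G_0\subset G$ be spanned by the monomials in (7) other than $x_1^{D-1}$. By (8), its dimension is $n=N_w-r-5$.

Evaluate these monomials at $n$ input vectors. The determinant of the resulting matrix is a nonzero polynomial in the inputs, because the monomials are linearly independent. It is therefore nonzero for almost all inputs. When $N=1$ it is a Vandermonde determinant, and distinct inputs suffice.

Fix such inputs and a target vector $\mathbf y\in\mathbb R^n$. For each $\mathbf z$ in the closed unit ball about $\mathbf y$, exactly one monic $f_{\mathbf z}\in G$ takes the values $\mathbf z$. It depends continuously on $\mathbf z$. By Lemma 6, there are weights depending continuously on $\mathbf z$ whose vector of outputs $T(\mathbf z)$ satisfies

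$$\|T(\mathbf z)-\mathbf z\|\le1.$$

The continuous map $\mathbf z\mapsto\mathbf y+\mathbf z-T(\mathbf z)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, and there $T(\mathbf z)=\mathbf y$. ∎

### B. Several Outputs

*Proof of Theorem 4.* Put $g=\lfloor N_h/M\rfloor-1$. Assign a group of $g+1$ units to each output. Choose $R>\max(S\cup V)$. In group $m$, apply Lemma 4 with $R^mx_1$ in place of $x_1$.

By the last assertion of Lemma 4, output $m$ can also draw any linear combination of the functions $e^{R^{m'}sx_1}$, with $s\in S$ and $m'\ne m$, from the other groups. This uses only its own output weights, so the other outputs are unaffected. The exponent list for output $m$ therefore contains:

- $0$ twice;
- $R^mS$ twice and $R^mV$ once;
- $R^{m'}S$ once for each $m'\ne m$.

Its length is $D=(M+2)g$. No exponent from another group lies between two elements of $R^mV$. Hence the signs in Lemma 5 still alternate on $R^mV$. For each $j\ge2$, use the list $\{0\}\cup R^mS$, of length $d_j=g+1$.

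Let $G$ be the space (7) with these values of $D$ and $d_j$. Apply (9) to every output with a common small $\epsilon$. Once $\epsilon$ is fixed, all coefficients are bounded on compact families. The proof of Lemma 6 then shows that compact sets of $M$-tuples of monic members of $G$ are realized continuously.

The fixed point argument above, now in $\mathbb R^{Mn}$, gives exact storage of

$$n=D-1+(N-1)(g+1)=(N+M+1)(g+1)-M-3$$

patterns. The second inequality in the theorem follows from $g+1>N_h/M-1$ and the formula for $N_w$. ∎

## VI. Examples

Take one input and seven hidden units. Then $S=\{1,2,3,4,6,8\}$, and units 4 and 6 are set aside in Lemma 3. Units 1, 3, 2 and 8 leave the finite terms

$$\gamma_1e^{5x}-\gamma_2e^{9x}+\gamma_3e^{10x}-\gamma_4e^{16x}.$$

The exponents in $S$ supply twelve more coefficients, and the affine part supplies two. The network therefore realizes every polynomial of degree 17. By Theorem 1, it cannot realize all those of degree 22.

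The table compares Theorem 3 with the cubic mapping of [1] at the same numbers of hidden units. The networks of [1] are sparse and have fewer weights. The last two columns refer to fully connected networks.

| $N$ | $N_h$ | Cubic mapping [1] | Lower bound on $N_p$ | Upper bound $N_w$ |
|---|---|---|---|---|
| 3 | 6 | 20 | 26 | 34 |
| 4 | 10 | 35 | 56 | 65 |
| 5 | 15 | 56 | 101 | 111 |
| 6 | 21 | 84 | 164 | 175 |
| 7 | 28 | 120 | 248 | 260 |
| 8 | 36 | 165 | 356 | 369 |

*Table. Pattern storage of logistic networks.*

For the 8-36-1 topology, the bound of [7] is 144 patterns. That bound does not use direct connections, and without them Theorem 3 gives 348. If the direct connections are kept and one hidden unit is restricted to a single input, the network stores 356 patterns with 362 weights.

The last example shows that the activation matters. The test for a single sigmoid in [1] is that the ratio of its second and third derivatives takes every real value. The arctangent passes this test. Nevertheless, a one-input network of $N_h$ arctangent units realizes no polynomial of degree above $2N_h+1$.

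To see this, suppose that such networks $F_i$ converge to a polynomial $p$. Each satisfies $Z_iF_i'=U_i$ for polynomials $U_i,Z_i$ of degree at most $2N_h$, with $Z_i\ne0$. Scale the pairs $(U_i,Z_i)$ to unit norm and pass to a convergent subsequence. Taking limits as distributions gives $Zp'=U$ with $(U,Z)\ne(0,0)$. Then $Z\ne0$, and so $\deg p'\le2N_h$.

## VII. Conclusions

The three degrees obtained from one sigmoid in [1] persist for any number $N_h\ge4$ of logistic units, with a total loss of at most four. For fully connected networks with fixed numbers of inputs and outputs, the pattern storage stays within a constant of its weight-count bound as the hidden layer grows. With one output, the same holds for the realizable degree. The loss of efficiency at high degree anticipated in [1] therefore does not occur for the logistic activation.

The exact constants are not determined here. In particular, we do not know whether $P^*=3N_h$ for all large $N_h$ when there is one input. The weights in (6) become extremely large, so the results make no claim about finite precision or about gradient training.

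## References

[1] A. Gopalakrishnan, X. Jiang, M.-S. Chen and M.T. Manry, "Constructive proof of efficient pattern storage in the multi-layer perceptron," *Proc. 27th Asilomar Conference on Signals, Systems and Computers*, 1993.

[2] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, 1999, pp. 143-195.

[3] T. De Ryck, S. Lanthaler and S. Mishra, "On the approximation of functions by tanh neural networks," *Neural Networks*, vol. 143, 2021; arXiv:2104.08938.

[4] M.A. Sartori and P.J. Antsaklis, "A simple method to derive bounds on the size and to train multilayer neural networks," *IEEE Transactions on Neural Networks*, vol. 2, no. 4, 1991, pp. 467-471.

[5] E.B. Baum, "On the capabilities of multilayer perceptrons," *Journal of Complexity*, vol. 4, 1988, pp. 193-215.

[6] E.D. Sontag, "Feedforward nets for interpolation and classification," *Journal of Computer and System Sciences*, vol. 45, 1992, pp. 20-48.

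[7] L. Madden and C. Thrampoulidis, "Memory capacity of two layer neural networks with smooth activations," *SIAM Journal on Mathematics of Data Science*, vol. 6, 2024; arXiv:2308.02001.

[8] S. Bubeck, R. Eldan, Y.T. Lee and D. Mikulincer, "Network size and size of the weights in memorization with two-layers neural networks," *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[9] A.J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, vol. 9, 1996, pp. 1051-1094.

[10] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[11] J. Alexander and A. Hirschowitz, "Polynomial interpolation in several variables," *Journal of Algebraic Geometry*, vol. 4, 1995, pp. 201-222.
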